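# A SHORT PROOF OF THE GOLUBEV–NUSSBAUM THEOREM ON ADAPTIVE SPLINE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**I.** Let a function $f$ on $[0,1]$ be observed in the model

$$y_j=f(x_j)+\sigma\xi_j,\qquad x_j=\frac{2j-1}{2n},\qquad j=1,\dots,n, \tag{1}$$

where $\sigma>0$ and $\xi_1,\dots,\xi_n$ are independent $N(0,1)$ variables. An estimate $\hat f$, computed from $Y=(y_1,\dots,y_n)$, is judged by the loss

$$r_n(f,\hat f)=\frac1n\sum_{j=1}^n\big[f(x_j)-\hat f(x_j)\big]^2 .$$

For an integer $q\ge1$, let $W_2^q$ be the Sobolev space of functions whose $q$th derivative $D^qf$ lies in $L_2(0,1)$. No boundary conditions are imposed. Write $\|\cdot\|$ for the norm of $L_2(0,1)$, and for $P,V>0$ put

$$W=W_2^q(P,V)=\{f\in W_2^q:\ \|D^qf\|^2\le P,\ \|f\|^2\le V\}.$$

Estimates $\tilde f_n$ are *asymptotically minimax* on $W$ if

$$\sup_{f\in W}E_f\,r_n(f,\tilde f_n)\ \sim\ \inf_{\hat f}\,\sup_{f\in W}E_f\,r_n(f,\hat f), \tag{2}$$

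where $\hat f$ ranges over all estimates. Throughout, $\sim$ means that the ratio tends to one as $n\to\infty$ with $q,P,V,\sigma$ fixed.

The exact asymptotics of such risks go back to Pinsker [1] and, for regression, to Nussbaum [2]. Speckman [3] studied minimax linear spline estimates and adaptation to $P$ for known $q$. Golubev and Nussbaum [4, Thm. 1] proved that one spline estimate, tuned by the criterion of Mallows [5], satisfies (2) for all $q$ and $P$. Their Theorem 2 does the same when $\sigma$ is unknown. Their proof uses maximal inequalities of iterated-logarithm type and an extremal problem for monotone sequences. It also quotes the asymptotics of spline eigenvalues and the minimax lower bound.

Selection by Mallows' criterion has a general theory; see Li [6], Kneip [7], and Cavalier, Golubev, Picard and Tsybakov [8]. Oracle inequalities for finite families of linear estimates with no common eigenbasis are given by Arlot and Bach [9], Bellec [10, Prop. 3.1], and Cauchois, Ali and Duchi [11]. The shortest earlier route to the theorem that we know combines one of these with the two results quoted in [4]. It thus rests on concentration bounds for linear and quadratic Gaussian forms, on eigenvalue asymptotics, and on Pinsker's lower bound.

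This note proves both theorems of [4], for the same estimates and the same classes, without quoting any of these three ingredients.

i) The cost of selection is bounded by one Gaussian integral, whether or not $\sigma$ is known. The idea of subtracting a quadratic term from the noise, so that an exponential moment is at most one, comes from the theory of aggregation; see [10, Sect. 3] and [12]. We subtract a multiple of the realized loss of a single estimate. The exponent is then a sum of squares, the unknown function drops out, and only a determinant remains.

ii) The eigenvalue asymptotics are replaced by an inequality for every $n>q$, proved by counting linear conditions.

iii) The lower bound uses Pinsker's Gaussian prior. We use the fact that an arbitrary estimate can improve on the posterior mean in only one direction, so Chebyshev's inequality suffices to control the prior.

Apart from elementary linear algebra and probability, we assume only the classical interpolation property of splines stated next.

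**II.** For $q<n$, let $S_n^q$ be the space of natural splines of degree $2q-1$ with knots $x_j$. These are the functions in $C^{2q-2}[0,1]$ that are polynomials of degree at most $2q-1$ between knots and of degree at most $q-1$ on the two end intervals. Let $S_n^n$ consist of the polynomials of degree at most $n-1$. Any values at the knots are interpolated by exactly one $s\in S_n^q$, and $\|D^qs\|\le\|D^qf\|$ for every $f\in W_2^q$ taking the same values (see [13]).

Put $\langle f,g\rangle=n^{-1}\sum_j f(x_j)g(x_j)$ and $\langle Y,g\rangle=n^{-1}\sum_j y_jg(x_j)$. Diagonalizing the form $\|D^qs\|^2$ on $S_n^q$ gives the basis $\varphi_1^q,\dots,\varphi_n^q$ of Demmler and Reinsch [14]:

$$\langle\varphi_k^q,\varphi_m^q\rangle=\delta_{km},\qquad \int_0^1D^q\varphi_k^q\,D^q\varphi_m^q\,dx=\lambda_k\delta_{km},\qquad 0=\lambda_1=\dots=\lambda_q\le\dots\le\lambda_n .$$

Expanding the interpolating spline of $f\in W_2^q$ in this basis, we get

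$$\sum_{k=1}^n\lambda_k\langle f,\varphi_k^q\rangle^2\le\|D^qf\|^2. \tag{3}$$

The only further fact about the eigenvalues that we need is

$$\lambda_{q+k}\ge\kappa_k^{2q}\quad(1\le k\le n-q),\qquad\text{where }\ \kappa_k=2n\sin\frac{\pi k}{2n}. \tag{4}$$

It is proved in Section III. Its continuous counterpart, with $\pi k$ in place of $\kappa_k$, is contained in [15, Thm. 1]. Comparison with periodic problems and difference matrices is a familiar approach to such bounds; cf. [2], [16].

The linear estimates of [4] are indexed by integers $\beta,w\in[1,n]$:

$$f_n(x,\beta,w)=\sum_{k=1}^nh_k\langle Y,\varphi_k^\beta\rangle\varphi_k^\beta(x),\qquad h_1=\dots=h_\beta=1,\quad h_{\beta+k}=\big[1-(k/w)^\beta\big]_+ . \tag{5}$$

Set

$$w_n=\left\lceil\left(\frac{(q+1)(2q+1)}{q}\cdot\frac{Pn}{\pi^{2q}\sigma^2}\right)^{1/(2q+1)}\right\rceil,\qquad \rho_n=\frac q{q+1}\cdot\frac{\sigma^2w_n}{n}.$$

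The following form of the Pinsker–Nussbaum theorem corresponds to Lemma 1 of [4]. It too is proved in Section III.

LEMMA 1. *For every integer $q\ge1$ and all $P,V>0$,*

$$\inf_{\hat f}\sup_{f\in W}E_f\,r_n(f,\hat f)\ \sim\ \sup_{f\in W}E_f\,r_n\big(f,f_n(\cdot,q,w_n)\big)\ \sim\ \rho_n .$$

To define the adaptive estimates, let $H=H(\beta,w)$ be the matrix that sends $Y$ to the values of (5) at the knots. It is symmetric, with eigenvalues $h_1,\dots,h_n\in[0,1]$. Write $|\cdot|$ for the Euclidean norm and put

$$C(H)=|Y-HY|^2+2\sigma^2\operatorname{tr}H,\qquad C^*(H)=|Y-HY|^2\Big(1+\frac2n\operatorname{tr}H\Big). \tag{6}$$

The first is Mallows' criterion, and the second is of the type studied by Shibata [17]. Since

$$\sum_{k=1}^n(h_k^2-2h_k)\langle Y,\varphi_k^\beta\rangle^2=\frac{|Y-HY|^2-|Y|^2}{n},$$

the functionals $l_n$ and $l_n^*$ of [4] equal $(C-|Y|^2)/n$ and $(C^*-|Y|^2)/n$. They therefore have the same minimizers as (6). (We have corrected evident misprints in our copy of [4]: the divisor $w$ in the weights, a square in $l_n$, and the names of the variables of minimization.)

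Let $\bar f_n$ be the estimate (5) whose pair $(\beta,w)$ minimizes $C$ over the integers $\beta,w\in[1,n]$. Ties may be broken by any measurable rule, here and below.

THEOREM 1 (Golubev and Nussbaum). *In the model* (1) *with known $\sigma$, the estimate $\bar f_n$ is asymptotically minimax on $W_2^q(P,V)$ for every integer $q\ge1$ and all $P,V>0$.*

Let $f_n^*$ be the estimate (5) whose pair $(\beta,w)$ minimizes $C^*$ over the integers $\beta,w\in[1,n^{1-\gamma}]$. It does not involve $\sigma$.

THEOREM 2. *Let $0<\gamma<2/3$. In the model* (1), *the estimate $f_n^*$ is asymptotically minimax on $W_2^q(P,V)$ for every integer $q\ge1$ and all $P,V>0$.*

For $\gamma<1/2$ this is Theorem 2 of [4].

**III.** We begin with the selection step, which has nothing to do with splines. Let $Y=\mu+\sigma\xi$, where $\mu\in\mathbb R^n$ and $\xi$ is a standard Gaussian vector. Let $\mathcal H$ be a nonempty, nonrandom family of at most $M$ symmetric matrices with eigenvalues in $[0,1]$. Put $R(H)=E|HY-\mu|^2$.

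LEMMA 2. *Let $0<t\le1/10$.*

(a) *If $\hat H$ minimizes $C$ over $\mathcal H$, then*

$$(1-2t)\,E|\hat HY-\mu|^2\le\min_{H\in\mathcal H}R(H)+\frac{2\sigma^2\log M}{t}.$$

(b) *If $\hat H$ minimizes $C^*$ over $\mathcal H$, and every $H\in\mathcal H$ has rank at most $tn$, then*

$$(1-10t)\,E|\hat HY-\mu|^2\le(1+2t)\min_{H\in\mathcal H}R(H)+\frac{2\sigma^2\log M}{t}.$$

Up to constants, part (a) is known, also for nonsymmetric matrices [10]. The point here is its proof.

*Proof.* Dividing $Y$ by $\sigma$, we may take $\sigma=1$. Fix $H\in\mathcal H$ with eigenvalues $h_k$, and put

$$\bar h=n^{-1}\operatorname{tr}H,\qquad u=HY-\mu=H\xi+(H-I)\mu .$$

The criterion has the form $K(H)=|\xi-u|^2+p$, where $p=2\operatorname{tr}H$ in case (a) and $p=2\bar h|\xi-u|^2$ in case (b). Let $c=2$ in case (a) and $c=10$ in case (b). We claim that

$$E\,e^{tX_H/2}\le1,\qquad\text{where }\ X_H=(1-ct)|u|^2+|\xi|^2-K(H). \tag{7}$$

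Expanding the squares gives

$$Q(\xi):=|\xi|^2-tX_H=|\xi-tu|^2+(c-1)t^2|u|^2+tp. \tag{8}$$

This is a quadratic polynomial in $\xi$. The matrix $B$ of its second-degree part is positive definite and does not involve $\mu$. Since

$$E\,e^{tX_H/2}=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-Q(x)/2}\,dx=e^{-(\min Q)/2}(\det B)^{-1/2},$$

the claim amounts to $\min Q+\log\det B\ge0$.

In case (a), (8) shows that $\min Q\ge2t\sum h_k$. The eigenvalues of $B$ are $1-2th_k+2t^2h_k^2\ge e^{-2th_k}$, so (7) holds.

In case (b), $\min Q\ge0$, and the eigenvalues of $B$ are $1+z_k$, where

$$z_k=2t\big[\bar h(1-h_k)^2-h_k(1-5th_k)\big].$$

The bracket is the difference of a number in $[0,\bar h]$ and a number in $[0,h_k]$. Hence $|z_k|\le2t$ and $z_k^2\le4t^2(\bar h^2+h_k^2)$. Put $N=\sum h_k^2$. The Cauchy–Schwarz inequality and the rank condition give $n\bar h^2\le tN$, so

$$\sum z_k=2t\big[-2n\bar h^2+\bar hN+5tN\big]\ge6t^2N,\qquad \sum z_k^2\le4t^2(1+t)N\le5t^2N.$$

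As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\log\det B\ge0$, and (7) holds again.

By (7) and Jensen's inequality, $E\max_{H}X_H\le(2/t)\log M$. For every fixed $H\in\mathcal H$ we have $K(\hat H)\le K(H)$, and therefore

$$(1-ct)\,E|\hat HY-\mu|^2=E\big[K(\hat H)-|\xi|^2+X_{\hat H}\big]\le EK(H)-n+\frac{2\log M}{t}.$$

Finally, $E|\xi-u|^2=n-2n\bar h+R(H)$. Thus $EK(H)-n$ equals $R(H)$ in case (a). In case (b) it equals $(1+2\bar h)R(H)-4n\bar h^2$, which is at most $(1+2t)R(H)$ because $\bar h\le t$. ∎

*Proof of* (4). Let $\Delta$ be the forward difference with step $1/n$. For a real or complex $s\in W_2^q$ and $j\le n-q$,

$$\Delta^qs(x_j)=\int_{[0,1/n]^q}D^qs(x_j+t_1+\dots+t_q)\,dt_1\cdots dt_q .$$

Apply the Cauchy–Schwarz inequality, sum over $j$, and integrate first in $t_1$. The intervals swept out for different $j$ do not overlap, so

$$\sum_{j=1}^{n-q}|\Delta^qs(x_j)|^2\le n^{1-2q}\|D^qs\|^2. \tag{9}$$

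Fix $k$ and consider the unitary shift $U(v_1,\dots,v_n)=(v_2,\dots,v_n,(-1)^kv_1)$ of $\mathbb C^n$. It has an orthogonal basis of eigenvectors

$$\big(e^{\mathrm i\pi mj/n}\big)_{j=1}^n,\qquad -n<m\le n,\quad m\equiv k\ (\mathrm{mod}\ 2).$$

The corresponding eigenvalues of $U-I$ have modulus $\kappa_{|m|}/n$, which increases with $|m|$. Exactly $k-1$ of these eigenvectors have $|m|<k$.

Choose a nonzero complex combination $s$ of $\varphi_1^q,\dots,\varphi_{q+k}^q$ such that $v=(s(x_j))_{j=1}^n$ is orthogonal to those $k-1$ eigenvectors and the last $q$ coordinates of $(U-I)^qv$ vanish. This is possible because there are only $q+k-1$ homogeneous linear conditions. Normalize $s$ by $|v|^2=n$, so that $\|D^qs\|^2\le\lambda_{q+k}$. The first $n-q$ coordinates of $(U-I)^qv$ are the differences $\Delta^qs(x_j)$. Hence, by (9),

$$n(\kappa_k/n)^{2q}\le|(U-I)^qv|^2=\sum_{j=1}^{n-q}|\Delta^qs(x_j)|^2\le n^{1-2q}\lambda_{q+k}.\qquad∎$$

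*Proof of Lemma* 1. Write $\varepsilon^2=\sigma^2/n$ and $w=w_n$, and take $n$ so large that $2\le w\le n-q$. Put $g_k=1-(k/w)^q$. Sums without limits run over $1\le k<w$. Riemann sums give

$$\sum g_k\sim\frac{qw}{q+1},\qquad \sum g_k(1-g_k)\sim\frac{qw}{(q+1)(2q+1)}.$$

By the choice of $w_n$, it follows that

$$\varepsilon^2\sum g_k\sim\rho_n,\qquad \varepsilon^2(\pi w)^{2q}\sum g_k(1-g_k)\to P. \tag{10}$$

Also $\varepsilon^2=O(w^{-2q-1})$ and $\varepsilon^2=o(\rho_n)$.

*Upper bound.* The function $k\mapsto\kappa_k$ is concave and increasing on $[0,n]$ and vanishes at zero. So the weights of $f_n(\cdot,q,w)$ satisfy, by (4),

$$(1-h_{q+k})^2=\min(1,k/w)^{2q}\le(\kappa_k/\kappa_w)^{2q}\le\lambda_{q+k}\,\kappa_w^{-2q},\qquad 1\le k\le n-q.$$

Together with (3), this gives, for every $f\in W$,

$$E_f\,r_n\big(f,f_n(\cdot,q,w)\big)=\sum_{k=1}^n\Big[(1-h_k)^2\langle f,\varphi_k^q\rangle^2+\varepsilon^2h_k^2\Big]\le P\kappa_w^{-2q}+\varepsilon^2\Big(q+\sum g_k^2\Big).$$

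Since $\kappa_w\sim\pi w$, (10) shows that the right-hand side is asymptotic to $\varepsilon^2\sum[g_k(1-g_k)+g_k^2]$, and hence to $\rho_n$.

*Lower bound.* Let $\psi_1=1$, $\psi_{2m}=\sqrt2\cos2\pi mx$ and $\psi_{2m+1}=\sqrt2\sin2\pi mx$. The functions $\psi_k$ with $k<n$ are orthonormal in $L_2(0,1)$. They are also orthonormal for $\langle\cdot,\cdot\rangle$, because $\sum_{j=1}^ne^{2\pi\mathrm ilx_j}=0$ for integers $0<|l|<n$.

Fix $a\in(0,1)$. Following Pinsker [1] (see also [18, Chap. 3]), take in (1) the random function $f=\sum\theta_k\psi_k$. Here the $\theta_k$ are centered Gaussian variables, independent of one another and of the noise, with variances

$$\tau_k=a\varepsilon^2\frac{g_k}{1-g_k}.$$

In the rest of this proof, $E$ and $\Pr$ refer to the joint law of $f$ and $Y$.

We first show that the event $A=\{f\in W\}$ has probability tending to one. We have $\|D^qf\|^2\le T:=\sum(\pi k)^{2q}\theta_k^2$. The $k$th term of $T$ has mean $a\varepsilon^2(\pi w)^{2q}g_k(1-g_k)$, which is $O(1/w)$ uniformly in $k$, and its variance is twice the square of its mean. So $\operatorname{Var}T=O(1/w)$, while $ET\to aP<P$ by (10). Moreover, $E\|f\|^2=\sum\tau_k\le\varepsilon^2w^{q+1}\to0$. The inequalities of Chebyshev and Markov give $\Pr(A^c)\to0$.

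Next, $\langle Y,\psi_k\rangle=\theta_k+\varepsilon\zeta_k$, where the $\zeta_k$ are standard Gaussian and independent of one another and of $f$. For $k<w$ put

$$b_k=\frac{\tau_k}{\tau_k+\varepsilon^2}=\frac{ag_k}{ag_k+1-g_k}\in[ag_k,1],\qquad \eta_k=\theta_k-b_k\langle Y,\psi_k\rangle .$$

The $\eta_k$ are independent $N(0,b_k\varepsilon^2)$ variables. Thus the vector $\eta=(\eta_k)$ satisfies

$$E|\eta|^2\ge a\varepsilon^2\sum g_k,\qquad E|\eta|^4\le3\big(E|\eta|^2\big)^2. \tag{11}$$

It is independent of $Y$, since $(\eta,Y)$ is Gaussian and $\operatorname{Cov}(\eta_k,y_j)=\psi_k(x_j)[\tau_k-b_k(\tau_k+\varepsilon^2)]=0$.

Now let $\hat f$ be any estimate. The vector $d$ with coordinates $d_k=\langle\hat f,\psi_k\rangle-b_k\langle Y,\psi_k\rangle$ is a function of $Y$. Let $\nu=d/|d|$, or a fixed unit vector if $d=0$. By Bessel's inequality, and because $d$ lies on the line spanned by $\nu$,

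$$r_n(f,\hat f)\ge|\eta-d|^2\ge|\eta|^2-(\nu\cdot\eta)^2.$$

Independence gives $E(\nu\cdot\eta)^2=\varepsilon^2E\sum b_k\nu_k^2\le\varepsilon^2$. The maximal risk of $\hat f$ over $W$ is at least $E[r_n(f,\hat f)\mathbf 1_A]$. By the Cauchy–Schwarz inequality, (11) and (10),

$$E\big[r_n(f,\hat f)\mathbf 1_A\big]\ge E\big[|\eta|^2\mathbf 1_A\big]-\varepsilon^2\ge\Big(1-\sqrt{3\Pr(A^c)}\Big)E|\eta|^2-\varepsilon^2\ge\big(a-o(1)\big)\rho_n .$$

The $o(1)$ does not depend on $\hat f$. Since $a<1$ is arbitrary, the lower bound matches the upper one. ∎

*Proof of Theorem* 1. Apply Lemma 2(a) to the matrices $H(\beta,w)$, with $\mu=(f(x_j))_{j=1}^n$, $M=n^2$ and $t=1/\log n$. For large $n$ we have $t\le1/10$, and $(q,w_n)$ is among the competing pairs. Dividing by $n$, we obtain for every $f\in W$

$$\Big(1-\frac2{\log n}\Big)E_f\,r_n(f,\bar f_n)\le E_f\,r_n\big(f,f_n(\cdot,q,w_n)\big)+\frac{4\sigma^2\log^2n}{n}.$$

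The last term is $o(\rho_n)$, because $\rho_n$ has exact order $n^{-2q/(2q+1)}$. Taking the supremum over $W$ and using Lemma 1 gives (2). ∎

*Proof of Theorem* 2. Keep the same $\mu$, $M$ and $t$. Each competing matrix has rank at most $\beta+w\le2n^{1-\gamma}$, which is at most $tn$ for large $n$. The pair $(q,w_n)$ competes for large $n$, since $w_n=O(n^{1/3})$ and $\gamma<2/3$. Lemma 2(b) gives

$$\Big(1-\frac{10}{\log n}\Big)E_f\,r_n(f,f_n^*)\le\Big(1+\frac2{\log n}\Big)E_f\,r_n\big(f,f_n(\cdot,q,w_n)\big)+\frac{4\sigma^2\log^2n}{n},$$

and (2) follows from Lemma 1 as before. ∎
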